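\documentclass[11pt,reqno]{amsart}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Zt}{\mathbb Z_{(2)}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\ep}{\varepsilon}
\newcommand{\wmin}{w_{\min}}
\DeclareMathOperator{\Relu}{ReLU}
\DeclareMathOperator{\org}{or}

\title{The Minimal Width of ReLU Nets with Many Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hanin and Sellke proved that deep $\Relu$ nets of width $n+m$ uniformly approximate every continuous map $[0,1]^n\to\R^m$, and that nets of width $n$ do not. We ask how many of the $m$ extra neurons are needed. With at least four inputs per output, the minimal width is $n+m-o(n)$, uniformly in $m\le n/4$. For $n/4\le m\le n$ it is at least $(7n+2m)/6-o(n)$. Along a sequence of input dimensions whose consecutive ratios tend to $1$, it is exactly $n+m$ for all $m\le(1/4-o(1))n$. The proof shows that a narrow net would desuspend certain stable homotopy classes further than $K$-theory allows.
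\end{abstract}
\maketitle

\section{Introduction}

Everything that a feed-forward net retains about its input must pass through each of its hidden layers. There is therefore a width below which no amount of depth gives universal approximation. For scalar outputs this threshold is known exactly. Here we study it when the number of outputs is proportional to the number of inputs.

A $\Relu$ net with $n$ inputs, $m$ outputs and width at most $w$ computes a map
\[A_k\circ\Relu\circ A_{k-1}\circ\cdots\circ\Relu\circ A_1:\R^n\to\R^m,\]
where the $A_i$ are affine, $\Relu(t)=\max(0,t)$ acts on each coordinate, and all intermediate dimensions are at most $w$. Let $\wmin(n,m)$ be the least $w$ for which such maps are dense in $C([0,1]^n,\R^m)$ in the uniform norm. The main theorem of Hanin and Sellke \cite{HS} is
\begin{equation}\label{E:HS}
n+1\le\wmin(n,m)\le n+m.
\end{equation}

The $L^p$ version of the problem has since been solved \cite{PYLS,KMP}, but the uniform version has not. Park, Yun, Lee and Shin \cite{PYLS} proved $\wmin(1,2)=3$. Kim, Min and Park \cite{KMP} proved $\wmin\ge m+1$ for $n<m\le 2n$. Hwang \cite{Hw} and Li, Duan, Ji and Cai \cite{LDJC} related the problem to approximation by projections of embeddings, a subject with its own literature in topology \cite{AkM}. In this way Hwang obtained $\wmin\le\max(2n+1,m)+1$ and $\wmin(2,2)=4$. The work closest to ours is by Chu and Weinkove \cite{CW}, who used immersions of projective spaces to prove $\wmin(n,m)=n+m$ for $m\le n$ and $n\in\{2,3,4,7,8\}$. For large $n$ and $m\le n$, none of these results improves either side of \eqref{E:HS}. Our main result is the following.

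\begin{theorem}\label{T:main}
For every $\ep>0$ there is an $n_0$ with the following properties.
\begin{enumerate}
\item[(a)] If $n\ge n_0$ and $1\le m\le n$, then
\[\wmin(n,m)\ \ge\ n+\min\Big\{m,\ \frac{n+2m}{6}\Big\}-\ep n.\]
In particular, $n+m-\ep n\le\wmin(n,m)\le n+m$ whenever $m\le n/4$.
\item[(b)] For every $N\ge n_0$ there is an $n$ with $|n-N|\le\ep N$ such that
\[\wmin(n,m)=n+m\qquad\text{for all }1\le m\le(\tfrac14-\ep)n.\]
\end{enumerate}
\end{theorem}

The lower bound in \eqref{E:HS} comes from a function with a compact level set, and ours also comes from level sets. Suppose that $f$ has a closed regular level set $M\subset\R^n$ and is approximated by nets of width $n+r$. Then $M$ is framed bordant to a framed submanifold of Euclidean space of codimension $r$. So we need framed bordism classes that occur in codimension $m$ but not in much smaller codimension. We obtain them from circle bundles over products of flag manifolds. To treat $m>n/4$, we use families of level sets indexed by a complex projective space. These arguments are in \S\ref{S:main}.

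Small codimension is ruled out by the Adams operation $\psi^2$, in the manner of \cite{Ad}. Circle bundles over framed manifolds and flag manifolds are a classical source of stable homotopy classes \cite{LS,AS}. The harder task is to show that, after a small modification, our classes do occur in almost the codimension that $\psi^2$ permits. This is done in \S\ref{S:desusp}. There we combine the operation $\psi^3$ with the nilpotence theorem, an idea adapted from Burklund's bound on the torsion exponents of the stable stems \cite{Bu}.

Two remarks are in order. First, the lower bounds hold, with the same proof, for every continuous non-decreasing activation. Second, we have no explicit value for $n_0$, because we use the nilpotence theorem. We also do not show that the equality in (b) holds for every large $n$, or that the constant $1/4$ is best possible.

\section{Proof of Theorem \ref{T:main}}\label{S:main}

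We first pass from nets to homeomorphisms, as in \cite{Jo,Hw,CW}. Let $W(n,m)$ be the least $w\ge\max(n,m)$ such that every continuous $f:[0,1]^n\to\R^m$ is a uniform limit of maps $x\mapsto\pi\Phi(x,0)$. Here $\Phi$ is a homeomorphism of $\R^w$ and $\pi$ is the projection to the first $m$ coordinates. Then
\begin{equation}\label{E:W}
\wmin(n,m)\ge W(n,m)\qquad(m\le n).
\end{equation}
Indeed, $w=\wmin(n,m)$ exceeds $n$ by \eqref{E:HS}, so we may pad all layers of a net to dimension $w$. Replace $A_i$ by $A_i+\delta\,\mathrm{Id}$ and $\Relu(t)$ by $\Relu(t)+\delta t$. For small $\delta>0$ these maps are homeomorphisms, and as $\delta\to0$ their composite converges uniformly on compact sets.

The number $W(n,m)$ is non-decreasing in both variables. Also $W(n,m+1)\le W(n,m)+1$, as one sees from the homeomorphism $(x,y,z)\mapsto(\Phi(x,y),z+f_{m+1}(x))$, with $f_{m+1}$ extended continuously to $\R^n$. Hence
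\begin{equation}\label{E:mono}
W(n,m)\ge W(n',m')-\max(0,m'-m)\qquad(n'\le n).
\end{equation}

We write $Z_+$ for $Z$ with a disjoint base point, $Z^+$ for the one-point compactification, and $\{Z,Z'\}$ for the group of stable homotopy classes of maps. Throughout, $Y=\CP^\infty_+$. Let $B\subset\R^m$ be a closed smooth manifold and $T$ the Thom space of its normal bundle. Let $\eta:S^m\to B_+\wedge T$ be the Pontryagin--Thom collapse followed by the Thom diagonal. By Atiyah duality \cite{At1}, the map
\[\{\Sigma^eB_+,Z\}\to\pi^s_{e+m}(Z\wedge T),\qquad \alpha\mapsto\alpha^\vee=(\alpha\wedge1)\circ\Sigma^e\eta,\]
is an isomorphism for every pointed CW complex $Z$.

\begin{definition}
Let $e\ge1$ and $\alpha\in\{\Sigma^eB_+,Y\}$. The \emph{origin} $\org(\alpha)$ is the least $r\ge0$ such that $\alpha$ is represented by a map of spaces $\Sigma^{e+r}B_+\to\Sigma^rY$. We call $\alpha$ a \emph{test class of type $(e,m)$} if $\alpha^\vee$ is represented by a map of spaces $S^{e+m}\to Y\wedge T$.
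\end{definition}

Theorem \ref{T:main} rests on two propositions.

\begin{proposition}\label{P:width}
If $\alpha$ is a test class of type $(e,m)$, then $W(e+m,m)\ge e+m+\org(\alpha)$.
\end{proposition}

\begin{proposition}\label{P:exist}
Let $\delta>0$ and let $N$ be large enough in terms of $\delta$. For all real $e_*,d_*\in[0,N]$ there is a test class $\alpha$ of some type $(e,m')$ with
\[|e-e_*|\le\delta N,\qquad \Big|m'-\frac{e_*}3-d_*\Big|\le\delta N,\qquad \org(\alpha)\ge\frac{e_*}3+\frac{d_*}2-\delta N.\]
If $d_*=0$, then $B$ is a point.
\end{proposition}

To deduce part (a), take $\delta$ small and put $m_*=\max(m,n/4)$. Apply Proposition \ref{P:exist} with
\[N=n,\qquad e_*=(1-2\delta)(n-m_*),\qquad d_*=(1-2\delta)\frac{4m_*-n}{3}.\]
Then $(1-4\delta)n\le e+m'\le n$ and $m'\le m_*+\delta n$, while $\org(\alpha)\ge(n+2m_*)/6-2\delta n$. By \eqref{E:W}, \eqref{E:mono} and Proposition \ref{P:width},
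\[\wmin(n,m)\ge n+\frac{n+2m_*}6-(m_*-m)-7\delta n=n+\min\Big\{m,\frac{n+2m}6\Big\}-7\delta n.\]

For part (b), take $e_*=3N/4$ and $d_*=0$, and put $r=\org(\alpha)$. Since $B$ is a point, $\alpha$ is a test class of type $(e,m)$ exactly when $m\ge r$. Thus $r\le m'$, and so $|r-N/4|\le\delta N$. Put $n=e+r$, so that $|n-N|\le2\delta N$. Proposition \ref{P:width} gives $W(n,r)\ge n+r$. By \eqref{E:HS}, \eqref{E:W} and \eqref{E:mono}, we get $\wmin(n,m)=n+m$ for all $m\le r$. Taking $\delta$ small in terms of $\ep$ proves the theorem.

\subsection{Proof of Proposition \ref{P:width}}
Put $n=e+m$ and write $W(n,m)=n+r$. Let $V_i$ be the set of points at distance less than $i$ from $B$. After rescaling, $V_3$ is a tubular neighborhood and $T=V_3^+$. By hypothesis and compactness, $\alpha^\vee$ is represented by a map
\[A:(\R^n)^+\to(\CP^k\times V_3)^+\]
for some $k$. We may assume that $A$ sends the complement of $(0,1)^n$ to the base point. Where $A$ is not the base point, write $A=(\ell,f)$. The set $C=f^{-1}(\overline V_2)$ is compact, the set $O=f^{-1}(V_2)$ is open, and $f(\partial O)\subset\partial V_2$.

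Extend $f|_C$ continuously to the cube. By the definition of $W$, there are a homeomorphism $\Phi:\R^n\times\R^r\to\R^m\times\R^{e+r}$ and a small open ball $D\subset\R^r$ about $0$ such that
\[|\pi\Phi(x,y)-f(x)|<1\qquad\text{on }C\times\overline D.\]
For $0\le t\le1$ put $f_t(x,y)=(1-t)f(x)+t\,\pi\Phi(x,y)$. Then
\begin{equation}\label{E:bdry}
f_t(\partial O\times\overline D)\cap\overline V_1=\emptyset.
\end{equation}
Define $A_t:S^{n+r}\to(\CP^k\times D\times V_1)^+$ by
\[A_t(x,y)=(\ell(x),y,f_t(x,y))\qquad\text{if }(x,y)\in O\times D\text{ and }f_t(x,y)\in V_1,\]
and send all other points to the base point. By \eqref{E:bdry} this is a continuous homotopy. The map $A_0$ is $\Sigma^rA$ followed by collapse maps that are homotopy equivalences. Hence $A_1$ represents $\alpha^\vee$.

Next define $\gamma:(\overline V_1)_+\wedge S^{e+r}\to(\CP^k\times D)^+\subset\Sigma^rY$ by
\[\gamma(v,z)=(\ell(x),y)\qquad\text{if }(v,z)=\Phi(x,y)\text{ with }(x,y)\in O\times D,\]
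again sending all other points to the base point. This is continuous by \eqref{E:bdry} with $t=1$. By construction,
\[A_1\Phi^{-1}(v,z)=\gamma(v,z)\wedge v\qquad(v\in V_1),\]
and $A_1\Phi^{-1}(v,z)$ is the base point for $v\notin V_1$. Since $\overline V_1$ deformation retracts to $B$, this says that $A_1\Phi^{-1}$ represents $\gamma^\vee$ up to sign. The homeomorphism $\Phi$ has degree $\pm1$. So $\alpha^\vee=\pm\gamma^\vee$, and therefore $\alpha=\pm\gamma$. As $e\ge1$, the class $-\gamma$ is also represented by a map of spaces. Thus $\org(\alpha)\le r$. \qed

\subsection{Proof of Proposition \ref{P:exist}}
We write $\nu$ for the $2$-adic valuation and $K$ for complex $K$-theory. On complexes with only even cells we identify a $K$-class with its Chern character. Let $H=e^h$ and $L=e^y$ be the Hopf bundles on the two factors of $\CP^\infty_+\wedge Y$.

Let $\CP^\infty_{-1}$ be the Thom spectrum of $-H$. The \emph{circle transfer} $\tau$ is defined by the cofiber sequence
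\[\Sigma\CP^\infty_+\xrightarrow{\ \tau\ }S^0\to\Sigma^2\CP^\infty_{-1}.\]
For a stable map $u$ into $\CP^\infty_+\wedge Z$, write $\tau u=(\tau\wedge1)\circ\Sigma u$. In terms of bordism, $\tau$ replaces a framed manifold by the circle bundle of $H$ over it. Our test classes will have the form $\tau u$. The following criterion, proved in \S\ref{S:desusp}, will show that their duals are maps of spaces.

\begin{proposition}\label{P:desusp}
There is a non-decreasing function $q:\mathbb N\to\mathbb N$ with $q(l)=o(l)$ and the following property. Let $X$ be a $c$-connected pointed CW complex of finite type with only even cells, and let $2l+1\le4c$. Let $\phi$ be a self-map of the localization $X_{(2)}$ that acts on each $\widetilde H_{2i}(X;\Q)$ as $3^{i-i_0}$, for a fixed integer $i_0$. Let $v:S^{2l}\to\CP^\infty_+\wedge X$ be a map of spaces such that
\begin{equation}\label{E:div}
\langle(H-1)^i\,\psi^2\xi,\ v\rangle\in2^{i+1}\Z\qquad\text{for all }i\ge0\text{ and }\xi\in\widetilde K(X).
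\end{equation}
Then, with $q=q(l)$, the class
\[\prod_{i=1}^q\big(\phi_*-3^{l+1+i-i_0}\big)\,\tau v\ \in\ \pi^s_{2l+1}(X)_{(2)}\]
lies in the image of $\pi_{2l+2q+2}(\Sigma^{2q+1}X)_{(2)}$.
\end{proposition}

The lower bound on the origin comes from the next lemma. Let $B=\CP^b$, with Hopf bundle $e^x$. For $u\in\{\Sigma^{2j}B_+,\CP^\infty_+\wedge Y\}$ put
\[\kappa(u)=u^*\Big(\frac{e^{2y}}{1+e^h}\Big)\in H^*(B;\Q)=K(B)\otimes\Q.\]
This is additive in $u$.

\begin{lemma}\label{L:psi}
If $\org(\tau u)\le2r$, then $2^r\kappa(u)\in K(B)$.
\end{lemma}

\begin{proof}
Let $C$ be the cofiber of $\tau u$. It has only even cells. There is a map $C\to\Sigma^2\CP^\infty_{-1}\wedge Y$ that is the identity on $Y$ and induces $\Sigma^2u$ on the quotients by $Y$. The rational cohomology of the target has basis $h^iy^k$ with $i\ge-1$ and $k\ge0$, in degree $2(i+k+1)$. The $K$-theory Thom class is $1/(e^h-1)$. For $z=1,2$, let $\xi_z\in K^0(C)$ be the pullback of $e^{zy}/(e^h-1)$.

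By hypothesis $\Sigma^{2r}C$ is the suspension spectrum of a space. So $\psi^2$ acts on $K^0(C)$, and it multiplies $H^{2i}(C;\Q)$ by $2^{i+r}$. The integral class $2^r\xi_2-\psi^2\xi_1$ is therefore the pullback of
\[2^re^{2y}\Big(\frac1{e^h-1}-\frac2{e^{2h}-1}\Big)=\frac{2^re^{2y}}{1+e^h}.\]
There is no $h^{-1}$ term, so this class vanishes on $Y$. It thus comes from an element of $\widetilde K(\Sigma^{2j+2}B_+)=K(B)$, and that element is $2^r\kappa(u)$.
\end{proof}

We now look for framed manifolds that give $\kappa$ a large denominator. If $F$ is a closed oriented manifold with line bundles $H=e^h$ and $L=e^y$, put
\[P_F(a,z)=\langle e^{ah+zy},[F]\rangle.\]
This polynomial is homogeneous of degree $\frac12\dim F$. It is multiplicative for products of manifolds with the external tensor products of their line bundles. Call $g\in\Zt[a]$ \emph{split} if $g\equiv a^i(1-a)^{i'}\pmod 2$ for some $i,i'\ge0$.

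\begin{lemma}\label{L:flag}
Let $R=4^\rho$, $j_0=R(R-1)/2$ and $s_0=j_0/3-\rho R/2$. The flag manifold $F_0=U(R)/U(1)^R$, of dimension $2j_0$, has line bundles $H,L$ for which $2^{s_0}P_{F_0}(a,2)$ is split.
\end{lemma}

\begin{proof}
List the points of $\{0,\dots,2^\rho-1\}^2$ as $(p_i,p_i')$, $1\le i\le R$. Let $L_1,\dots,L_R$ be the tautological line bundles, and put $H=\bigotimes L_i^{p_i}$ and $L=\bigotimes L_i^{p_i'}$. The degree formula for flag manifolds, which is the leading term of Weyl's dimension formula \cite[\S24]{BH}, gives
\[P_{F_0}(a,2)=\pm\prod_{i<k}\frac{(p_i-p_k)a+2(p_i'-p_k')}{k-i}.\]
Each factor of the numerator is a power of $2$ times a polynomial congruent to $1$, $a$ or $1-a$ modulo $2$. The number of factors divisible by $2^d$ is $\frac R2(2^{1-2d}R-1)$ for $1\le d\le\rho$, and $0$ for $d>\rho$. These numbers add up to $2j_0/3-\rho R/2$. The denominator is $\prod_{i<R}i!$, which has valuation $j_0-\rho R$ by Legendre's formula. The difference is $s_0$.
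\end{proof}

Let $\mathcal E:\Q[a]\to\Q$ be the linear map with generating function $\mathcal E(e^{ah})=1/(1+e^h)$.

\begin{lemma}\label{L:euler}
Let $g$ be split, let $t\ge1$, and put $G=a^{2^t-1}g^{2^t}$. If $\deg G<4^t$, then $\mathcal E(G)\notin\Zt$.
\end{lemma}

\begin{proof}
In terms of the Bernoulli numbers $B_i$,
\[\frac2{1+e^h}=\frac{e^h-1}h\cdot\frac{2h}{e^{2h}-1}=\frac{e^h-1}{h}+\sum_{i\ge1}\frac{2^iB_i}{i!}h^{i-1}(e^h-1).\]
Hence
\[2\mathcal E(G)=\int_0^1G\,da+\sum_{i\ge1}\frac{2^iB_i}{i}\cdot\frac{G^{(i-1)}(1)-G^{(i-1)}(0)}{(i-1)!}.\]
The sum lies in $\Zt$ because $\nu(B_i)\ge-1$. It remains to show that the integral does not.

We have $G\equiv a^{A-1}(1-a)^{A'}\pmod{2^{t+1}}$, where $A$ is a positive multiple of $2^t$. The integral of $a^{A-1}(1-a)^{A'}$ is $1/\big(A\binom{A+A'}{A}\big)$, which has valuation at most $-t$. The difference of the two polynomials has degree less than $4^t$, so its integral has valuation at least $t+1-2t>-t$. Thus the integral of $G$ has valuation at most $-t$.
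\end{proof}

We can now prove Proposition \ref{P:exist}. Fix $R=4^\rho$ with $\rho\ge1$ and $(\rho+1)/(R-1)<\delta/2$. Implied constants may depend on $R$. Let $t$ be the least integer with $4^t\ge2N$. Let $k$ and $k'$ be the largest multiples of $2^t$ with $2j_0k\le e_*$ and $4Rk'\le d_*$. Put
\[F=F_0^k\times(S^2)^{2^t-1},\qquad j=j_0k+2^t-1,\qquad s=s_0k,\qquad b=Rk'.\]
On each $S^2$ take $H$ of degree one and $L$ trivial. Then $\dim F=2j$ and $P_F=a^{2^t-1}P_{F_0}^k$. For large $N$,
\begin{equation}\label{E:sizes}
2j=e_*+O(\sqrt N),\qquad 4b=d_*+O(\sqrt N),\qquad s\le j/3,\qquad j+b<4^t.
\end{equation}

As a regular adjoint orbit, $F_0$ embeds in $\mathfrak u(R)$ with trivial normal bundle of rank $R$. So $F_0\times\R^R$ is diffeomorphic to an open subset of Euclidean space, and so is $S^2\times\R^R$. Applying this to one factor at a time embeds $F\times\R^R$ as an open subset of $\R^{2j+R}$. We obtain a collapse map $S^{2j+R}\to F_+\wedge S^R$ of degree one. With $B=\CP^b$, it defines a stable map
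\[u:\Sigma^{2j}B_+\to(F\times B)_+\to\CP^\infty_+\wedge Y,\]
where the second arrow classifies the line bundles $H\otimes e^x$ and $L$.

Let $\mu$ be the least even integer with
\[\mu\ge4b+2j/3+4t+R.\]
Embed $B$ in $\R^\mu$ by Whitney's theorem, let $T$ be its normal Thom space, and put $X=Y\wedge T$. Since $\mu\ge R$, the dual $u^\vee$ is represented by the map of spaces
\[v:S^{2j+\mu}\to F_+\wedge S^\mu\xrightarrow{1\wedge\eta}F_+\wedge B_+\wedge T\to\CP^\infty_+\wedge X.\]

\smallskip\noindent\emph{Step 1: construction of the test class.}
We check the hypotheses of Proposition \ref{P:desusp}, with $l=j+\mu/2$. The complex $X$ has only even cells and is $c$-connected for $c=\mu-2b-1$. The condition $2l+1\le4c$ reads $3\mu\ge2j+8b+5$, which holds.

Let $[3]$ denote the self-map of $B$, or of $Y$, that cubes homogeneous coordinates. The dual of $[3]:B\to B$ is a stable self-map $\lambda$ of $T$, which acts on $\widetilde H_{\mu-2i}(T)$ as $3^i$. Since $\dim T=\mu\le2c+1$, Freudenthal's theorem shows that $\lambda$ is represented by a map of spaces. It is a $2$-local equivalence. So $\phi=[3]\wedge\lambda^{-1}$ is a self-map of $X_{(2)}$ of the required kind, with $i_0=\mu/2$.

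To verify \eqref{E:div} it suffices to treat classes $L^z\xi$ with $z\in\Z$ and $\xi\in\widetilde K(T)$. The polynomial $\chi(a)=\langle e^{ax}\xi,\eta\rangle$ is integer valued and has degree at most $b$. Hence $\chi(a/2)\in2^{-2b}\Zt[a]$. By Lemma \ref{L:flag} and homogeneity, $P_F(a,2z)\in2^{-s}\Zt[a]$. Therefore
\[\langle H^a\,\psi^2(L^z\xi),v\rangle=P_F(a,2z)\cdot2^{\mu/2}\chi(a/2)\ \in\ 2^{2t+1}\Zt[a].\]
The pairing in \eqref{E:div} is the $i$th finite difference of this polynomial at $a=0$. It vanishes for $i>j+b$. For $i\le j+b<4^t$ its valuation is at least $2t+1+\nu(i!)\ge i+1$. This proves \eqref{E:div}.

Under duality, $\phi_*$ corresponds to the operator $\widehat\phi(u_1)=(1\wedge[3])\circ u_1\circ[3]^{-1}$ on $2$-local stable maps $u_1:\Sigma^{2j}B_+\to\CP^\infty_+\wedge Y$. Let $q=q(l)=o(N)$. Apply Proposition \ref{P:desusp} and clear denominators. We obtain an integral stable map $u'$, whose localization is an odd multiple of
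\[\prod_{i=1}^q\big(\widehat\phi-3^{j+1+i}\big)u,\]
such that $(\tau u')^\vee$ is represented by a map of spaces into $Y\wedge\Sigma^{2q+1}T$. Now $\Sigma^{2q+1}T$ is the normal Thom space of $B$ in $\R^{\mu+2q+1}$. So $\alpha=\tau u'$ is a test class of type
\[(e,m')=(2j+1,\ \mu+2q+1).\]
By \eqref{E:sizes}, $e$ and $m'$ have the required sizes. If $d_*=0$, then $b=0$.

\smallskip\noindent\emph{Step 2: the origin of the test class.}
Since $u^*(e^{ah+2y})=P_F(a,2)e^{ax}$, we have
\[\kappa(u)=\sum_{i=0}^b\mathcal E\Big(P_F(a,2)\binom ai\Big)(e^x-1)^i.\]
The polynomial $\binom aR^{k'}$ is an integer combination of the $\binom ai$ with $i\le b$. Moreover $2^{R-1}\binom aR$ is split, as $\nu(R!)=R-1$. Since $2^t$ divides $k$ and $k'$, Lemma \ref{L:euler} applies to $G=2^{s+b-k'}P_F(a,2)\binom aR^{k'}$. It follows that
\begin{equation}\label{E:order}
2^{s+b-k'}\kappa(u)\notin K(B)_{(2)}.
\end{equation}

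To pass from $u$ to $u'$, note that
\[\frac3{1+H^3}-\frac1{1+H}=\frac{2-H}{1-H+H^2}\]
is a power series in $H-1$ with integer coefficients. For any $2$-local $u_1$ as above, $u_1^*$ lowers degrees by $2j$. So, modulo $K(B)_{(2)}$,
\[[3]^*\kappa(\widehat\phi u_1)=u_1^*\Big(\frac{L^6}{1+H}\Big)\equiv3\,u_1^*\Big(\frac{L^6}{1+H^3}\Big)=3^{j+1}[3]^*\kappa(u_1).\]
As $[3]^*$ is an automorphism of $K(B)_{(2)}$, we get $\kappa(\widehat\phi u_1)\equiv3^{j+1}\kappa(u_1)$. Thus $\kappa(u')$ is congruent to an odd multiple of $\prod_{i=1}^q(3^i-1)\,\kappa(u)$. The product has valuation at most $3q$, because $\nu(3^i-1)\le2+\nu(i)$. By \eqref{E:order}, Lemma \ref{L:psi} and \eqref{E:sizes},
\[\org(\alpha)\ge2(s+b-k'-3q)\ge\frac{e_*}3+\frac{d_*}2-\frac{\rho+1}{R-1}N-o(N).\]
By the choice of $R$, this proves Proposition \ref{P:exist}. \qed

\section{Proof of Proposition \ref{P:desusp}}\label{S:desusp}

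In this section all spectra and homotopy groups are localized at $2$. Write $QX=\Omega^\infty\Sigma^\infty X$ and $D_2X=(X\wedge X)_{hC_2}$. We use four known results.

\begin{enumerate}
\item[(G)] \emph{The Goodwillie tower} \cite{Go,BJ,AM}. For pointed spaces $X$ there are natural maps $X\to P_3X\to P_2X\to QX$ and natural fiber sequences of reduced functors
\[P_2X\to QX\xrightarrow{\ J\ }QD_2X,\qquad P_3X\to P_2X\to\Omega^\infty\Sigma(\partial_3\wedge X^{\wedge3})_{h\Sigma_3}.\]
Here $\partial_3$ is the dual of $S^1\wedge\Gamma$, where $\Gamma$ is the unreduced suspension of three points permuted by $\Sigma_3$. If $X$ is $c$-connected and $c\ge1$, then $X\to P_3X$ is $(4c+1)$-connected. Being natural, these maps commute with the assembly maps $\mathcal F(X)\wedge X'\to\mathcal F(X\wedge X')$. On the two right-hand terms, assembly is induced by the diagonal of $X'$.

\item[(N)] \emph{The nilpotence theorem} \cite{DHS}, in the form due to Hopkins and Smith; see \cite[Theorem 3.30]{Ma} and \cite[Appendix B]{BHS}. Let $I$ be the fiber of the unit $S^0\to MU$. There is a non-decreasing function $\omega(d)=o(d)$ such that, for every connective spectrum $Z$ and every $r\ge\omega(d)$, the map $\pi_d(I^{\wedge r}\wedge Z)\to\pi_d(Z)$ is zero.

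\item[(H)] \emph{The Hattori--Stong theorem} \cite{Ha}. The map $\pi_*MU\to\pi_*(K\wedge MU)$ is a split injection of abelian groups.

\item[(A)] \emph{Power operations} \cite{At2,BMMS}. The spectra $MU$ and $K$ are $E_\infty$ rings. For $\xi\in\widetilde K(X)$, the external square of $\xi$ in $\widetilde K(D_2X)$ restricts along the diagonal $\RP^\infty_+\wedge X\to D_2X$ to $\mathrm{Sym}^2\xi+\zeta\,\Lambda^2\xi$. Here $\zeta$ is the complexified Hopf bundle on $\RP^\infty$.
\end{enumerate}

Put $q=q(l)=\omega(2l+1)$. Let $\sigma$ be the sign representation of $C_2$, and put
\[Z_p=\Sigma^{-p}\Sigma^\infty D_2(\Sigma^pX)=\Sigma^\infty(S^{p\sigma}\wedge X\wedge X)_{hC_2}.\]
Assembly gives maps $Z_p\to Z_{p+1}$, induced by $S^0\subset S^\sigma$. The diagonal gives maps $\Delta:\RP^\infty_+\wedge X\to Z_p$. All of these commute with the maps induced by $\phi$. By (G), a class $\beta\in\pi^s_{2l+1}(X)$ lifts to $P_2(\Sigma^pX)$ exactly when $J\beta\in\pi_{2l+1}(Z_0)$ vanishes in $Z_p$. We begin with the homology of these spectra.

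\begin{lemma}\label{L:D2}
Let $p\ge0$ be even and let $E$ be a wedge of even suspensions of $MU$.
\begin{enumerate}
\item[(i)] The map $E_*(Z_p)\to E_*(Z_{p+2})$ is zero in even degrees.
\item[(ii)] The map $\Delta_*:E_*(\RP^\infty_+\wedge X)\to E_*(Z_p)$ is onto in odd degrees.
\item[(iii)] The map $MU_*(Z_0)\to(K\wedge MU)_*(Z_0)$ is injective in odd degrees.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $E=MU$. As an $E$-module, $E\wedge X\simeq\bigvee_i\Sigma^{d_i}E$, with one summand for each cell. Equivariantly, $E\wedge X\wedge X$ is the smash square of this module over $E$. Hence
\begin{equation}\label{E:split}
E\wedge Z_p\simeq\bigvee_iE\wedge\Sigma^{d_i}\RP^\infty_{d_i+p}\ \vee\ \bigvee_{i<i'}\Sigma^{d_i+d_{i'}+p}E,
\end{equation}
where $\RP^\infty_d=\RP^\infty/\RP^{d-1}$. The map to $E\wedge Z_{p+2}$ is the collapse on summands of the first kind and is null on those of the second kind. For even $d$, the even integral homology of $\RP^\infty_d$ comes from the bottom cell. By the Atiyah--Hirzebruch spectral sequence, so does its even $E$-homology. This gives (i).

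For (ii), suppose first that $X$ is a sphere. Then $\Delta$ is an even suspension of the collapse $\RP^\infty_+\to\RP^\infty_d$, with $d$ even. This is onto in odd $E$-homology, because the reduced $E$-homology of $\RP^{d-1}$ vanishes in even degrees. In general, attaching an even cell to $X$ adds a free summand to $E\wedge X$. By \eqref{E:split}, it therefore gives short exact sequences in odd degrees for both the source and the target of $\Delta_*$. Part (ii) follows by induction over the cells.

For (iii), it suffices by \eqref{E:split} to treat $\RP^\infty_d$ with $d$ even. Its odd $MU$-homology injects into that of $\RP^\infty_{d+1}$. The latter space is filtered with quotients $S^{2i-1}\cup_2e^{2i}$. On these quotients both theories are concentrated in odd degrees, and the map between them is $MU_*/2\to(K\wedge MU)_*/2$. This is injective by (H), and (iii) follows by induction over the filtration.
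\end{proof}

Put $\gamma=J(\tau v)\in\pi_{2l+1}(Z_0)$, and let $\beta\in\pi^s_{2l+1}(X)$ be the class in the statement of Proposition \ref{P:desusp}. Since $J$ is natural and additive on homotopy groups,
\[J\beta=\prod_{i=1}^q\big(\phi_*-3^{l+1+i-i_0}\big)\gamma.\]

\smallskip\noindent\emph{Step 1: $\gamma$ vanishes in $MU$-homology.}
Let $\theta:\Sigma\CP^\infty_+\to\RP^\infty_+$ be the stable map adjoint to
\[\Sigma\CP^\infty_+\xrightarrow{\ \tau\ }QS^0\xrightarrow{\ J\ }QD_2S^0=Q\RP^\infty_+.\]
Because $v$ is a map of spaces and $J$ commutes with assembly,
\[\gamma=\Delta\circ(\theta\wedge1)\circ\Sigma v.\]
Let $b_i\in K_0(\CP^\infty)$ be the basis dual to the powers $(H-1)^i$. The class $b_i$ comes from $\CP^i$. By cellular approximation, $\theta_*b_i$ comes from $K_1(\RP^{2i+2})$, a group of order $2^{i+1}$. So $2^{i+1}\theta_*b_i=0$.

Write the $K$-module $K\wedge X$ as a wedge of copies of $K$, with coordinate projections $\xi\in\widetilde K(X)$. As in \eqref{E:split}, $K_1(Z_0)$ is a direct sum of copies of $K_1(\RP^\infty)$, one for each $\xi$. By (A), the $\xi$-component of $\Delta_*$ is the cap product with $\mathrm{Sym}^2\xi+\zeta\Lambda^2\xi$, followed by projection to $\RP^\infty$. Cap product with $1+\zeta$ factors through the transfer to the contractible double cover of $\RP^\infty$. Hence $\zeta$ acts as $-1$ on $K_1(\RP^\infty)$. Since $\mathrm{Sym}^2\xi-\Lambda^2\xi=\psi^2\xi$, the $\xi$-component of the $K$-homology class of $\gamma$ is
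\[\sum_i\langle(H-1)^i\psi^2\xi,v\rangle\ \theta_*b_i.\]
This is zero by \eqref{E:div}. So $\gamma$ vanishes in $K$-homology, and hence in $(K\wedge MU)$-homology. By Lemma \ref{L:D2}(iii) it vanishes in $MU$-homology. In other words, $\gamma$ lifts to $I\wedge Z_0$.

\smallskip\noindent\emph{Step 2: the action of $\psi^3$.}
Let $\psi:MU\to MU$ be the stable Adams operation $\psi^3$. It preserves the unit and acts on $\pi_{2i}MU$ as $3^i$. It induces a self-map of $I$ over $S^0$, which we also call $\psi$. The spectrum $\Sigma I$ has only even cells, so
\[E_r=MU\wedge(\Sigma I)^{\wedge r}\]
is a wedge of even suspensions of $MU$. We claim that for even $p$,
\begin{equation}\label{E:weight}
\psi^{\wedge(r+1)}\wedge\phi\quad\text{acts on }(E_r)_{2d-1}(Z_p)\text{ as }3^{d-i_0}.
\end{equation}

By Lemma \ref{L:D2}(ii), it suffices to prove this with $\RP^\infty_+\wedge X$ in place of $Z_p$. The space $\RP^\infty$ is the circle bundle of $H^2$ over $\CP^\infty$. So there is a cofiber sequence $\RP^\infty_+\to\CP^\infty_+\to M$, where $M$ is the Thom space of $H^2$. The map $[3]$ on $\CP^\infty$ is compatible up to homotopy with the identity of $\RP^\infty$. It therefore induces a self-map $[3]$ of $M$, which acts on $\widetilde H_{2i}(M;\Q)$ as $3^i$. The boundary map
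\[(E_r)_{2d}(M\wedge X)\to(E_r)_{2d-1}(\RP^\infty_+\wedge X)\]
is onto, since $\CP^\infty_+\wedge X$ has only even cells. Its source is torsion-free, and so embeds in $H_{2d}(E_r\wedge M\wedge X;\Q)$. There $\psi^{\wedge(r+1)}\wedge[3]\wedge\phi$ acts as $3^{d-i_0}$. This proves \eqref{E:weight}.

\smallskip\noindent\emph{Step 3: $J\beta$ vanishes in $Z_{2q}$.}
Suppose that $p$ is even and that $\gamma'\in\pi_{2l+1}(Z_p)$ has a lift $\widetilde\gamma$ to $I^{\wedge r}\wedge Z_p$. The obstruction to lifting $\widetilde\gamma$ to $I^{\wedge(r+1)}\wedge Z_p$ is its image in
\[\pi_{2l+1}(MU\wedge I^{\wedge r}\wedge Z_p)=(E_r)_{2l+1+r}(Z_p).\]
If $r$ is odd, the obstruction vanishes in $Z_{p+2}$ by Lemma \ref{L:D2}(i). So the image of $\gamma'$ in $Z_{p+2}$ lifts to $I^{\wedge(r+1)}\wedge Z_{p+2}$. If $r=2i$, then by \eqref{E:weight} the obstruction vanishes for
\[\big((\psi^{\wedge r}\wedge\phi)_*-3^{l+1+i-i_0}\big)\widetilde\gamma.\]
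So $(\phi_*-3^{l+1+i-i_0})\gamma'$ lifts to $I^{\wedge(r+1)}\wedge Z_p$.

Start from Step 1 and apply these two cases for $r=1,\dots,2q$. We find that the image of $J\beta$ in $Z_{2q}$ lifts to $I^{\wedge(2q+1)}\wedge Z_{2q}$. By (N), this image is zero. Hence $\beta$ lifts to $P_2(\Sigma^{2q}X)$.

\smallskip\noindent\emph{Step 4: the cubic term.}
Put $\mathcal L(X')=(\partial_3\wedge X'^{\wedge3})_{h\Sigma_3}$. The assembly map $\Sigma\mathcal L(X')\to\mathcal L(\Sigma X')$ is induced by the diagonal $S^1\to S^3$, which is non-equivariantly null. A subgroup $C_2\subset\Sigma_3$ fixes one of the three points and exchanges the other two. So $\partial_3\simeq(C_2)_+\wedge S^{-2}$ as a $C_2$-spectrum, and the corresponding map of $C_2$-homotopy orbits is null. Since $C_2$ has odd index, the $C_2$-homotopy orbits surject onto the $\Sigma_3$-homotopy orbits on $2$-local homotopy groups. The assembly map is therefore zero on homotopy groups.

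It follows that the lift of $\beta$ from Step 3, after one more suspension, lifts to
\[\pi_{2l+2q+2}\big(P_3(\Sigma^{2q+1}X)\big).\]
The space $\Sigma^{2q+1}X$ is $(c+2q+1)$-connected, and $2l+2q+2\le4(c+2q+1)$. By (G), this class comes from $\pi_{2l+2q+2}(\Sigma^{2q+1}X)$. This proves Proposition \ref{P:desusp} and completes the proof of Theorem \ref{T:main}. \qed

\end{document}
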